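\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\e{\varepsilon}
\def\Om{\Omega}
\def\la{\lambda}
\def\cL{\mathcal{L}}
\def\im{\operatorname{Im}}
\def\sinc{\operatorname{sinc}}
\def\dist{\operatorname{dist}}
\def\supp{\operatorname{supp}}
\title{Rigidity of uniform sampling for non-vanishing band-limited signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let bounded band-limited signals on the real line be sampled at a two-sided increasing sequence of times, with errors of size at most one. The height of a gap between consecutive samples is the largest worst-case error of optimal recovery inside this gap. The paper proves that the heights are finite and all equal only if the sampling times form an arithmetic progression. No periodicity, separation or density is assumed. It also proves that a sequence whose heights do not exceed those of an oversampled uniform grid has at least as many points as the grid in every interval, up to a logarithmic term, and that sequences which are nearly optimal for their density contain long, nearly uniform blocks.
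\end{abstract}

\section{Introduction}
The Whittaker--Shannon--Kotelnikov formula recovers a band-limited signal of finite energy from uniform samples taken at the Nyquist rate. For signals that are merely bounded, stable recovery requires oversampling. With any amount of it, there are formulae
\begin{equation}\label{formula}
f(t)=\sum_{k\in\Z}a_k(t)f(x_k),\qquad \sup_t\sum_{k\in\Z}|a_k(t)|<\infty .
\end{equation}
For uniform samples this goes back to Cartwright \cite{Ca} and Bernstein \cite{Be48}. Dokuchaev \cite{Do} recently gave an explicit formula with coefficients of order $k^{-2}$, and observed that other choices may be possible. By Beurling's theorem \cite{Beu}, a separated sequence $\{x_k\}$ admits a formula (\ref{formula}) exactly when its lower density exceeds the Nyquist rate.

The sum of $|a_k(t)|$ is the factor by which errors in the samples are amplified at time $t$. It is natural to minimize it, first over the coefficients and then over the sampling times, and to ask what distinguishes the uniform grid. For spectrum $[-\Om,\Om]$ and integer samples, the least amplification is asymptotic to $\frac2\pi\log\frac{\pi}{\pi-\Om}$ as $\Om\to\pi$ \cite{Be48}. Olevskii and Ulanovskii \cite{OU15,OU18} proved a lower bound of this order for all sequences of density one. Upper bounds have been studied as the peak value problem; see \cite{WB,AF}.

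For polynomial interpolation there is an exact answer. Kilgore \cite{Ki} and de Boor and Pinkus \cite{BP} proved the conjectures of Bernstein and Erd\H os: the optimal nodes are characterized by the equality of the local maxima of the Lebesgue function, and in the trigonometric case they are equidistant. See \cite{RS,NSR} for weighted versions and \cite{Tao} for local lower bounds. These results concern finitely many nodes. Uniqueness for finitely many nodes does not pass to the limit: on the line, an aperiodic solution, or a grid with defects, could be sustained by its behaviour at infinity.

The purpose of this paper is to exclude such solutions, at every oversampling rate (Theorem \ref{T1}). To our knowledge, no such rigidity theorem was known for infinite sampling sequences. We also obtain a finite-length form of the optimality of the grid (Theorem \ref{T2}) and a description of nearly optimal sequences (Theorem \ref{T3}).

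The proof cuts a block of $n$ gaps out of the sequence and deforms it into a configuration that depends only on $n$ and the common height. The velocity solves a nonlocal equation with a maximum principle. The deformation ends in a time independent of $n$, and it hardly changes the central gaps. Several ideas come from elsewhere. Deforming finite pieces of an infinite pattern recalls He's work on disk patterns \cite{He}. The topological step is that of \cite{BP}, the differentiation of extremal values follows Danskin \cite{Da}, the oscillation estimate follows the method of Silvestre \cite{Si}, and the control of weights by bounded arguments is that of Helson and Szeg\H o \cite{HS}.

Section \ref{SM} states the results, Section \ref{SE} gives examples, Section \ref{SB} collects background, and Section \ref{SP} contains the proofs.

\section{The main result: rigidity and optimality of the uniform grid}\label{SM}
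\subsection*{Some notations}
Fix $\Om>0$. Let $B$ be the space of entire functions of exponential type at most $\Om$ that are real and bounded on $\R$, with the supremum norm on $\R$. These are the bounded real signals with spectrum in $[-\Om,\Om]$. We use Bernstein's inequality $\|f'\|\le\Om\|f\|$ and the compactness of closed balls of $B$ under locally uniform convergence; see \cite{Bo}. We write $\sinc x=(\sin x)/x$.

For a closed set $E\subset\R$, let
\[
\la_E(t)=\sup\{|f(t)|:\ f\in B,\ |f|\le1\text{ on }E\},\qquad K(E)=\sup_{t\in\R}\la_E(t).
\]
Complex signals give the same values. A \emph{gap} of $E$ is a bounded component of $\R\setminus E$. Its \emph{height} is the supremum of $\la_E$ over it.

A \emph{sampling sequence} is an increasing sequence $X=\{x_k\}_{k\in\Z}$ with $x_k\to\pm\infty$ as $k\to\pm\infty$. Its $j$th gap is $(x_{j-1},x_j)$, with length $d_j$. Its lower density is
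\[
D^-(X)=\liminf_{L\to\infty}\ \inf_{x\in\R}\ \#(X\cap[x,x+L])/L .
\]
If $K(X)<\infty$, then $\la_X(t)$ is the least value of $\sum|a_k(t)|$ in an exact formula (\ref{formula}), by Lemma \ref{Ldual}. It is also the least worst-case error of any method, linear or not, that receives samples with errors at most one. Indeed, such a method cannot distinguish $f$ from $-f$ when $|f|\le1$ on $X$.

For $0<h<\pi/\Om$, put $K_h=K(h\Z)$. We use the classical bound $K_h\le\sec(\Om h/2)$, which follows from M.~Riesz's lemma; see \cite{WB} and \cite[Theorem 1.4(v)]{Tao}.

\begin{theorem}\label{T1}
Let $X$ be a sampling sequence with $K(X)<\infty$. All gaps of $X$ have the same height if and only if $X$ is an arithmetic progression.
\end{theorem}

\begin{theorem}\label{T2}
Let $0<h<\pi/\Om$. There is $C=C(\Om,h)$ such that every sampling sequence with $K(X)\le K_h$ satisfies
\[
x_{k+n}-x_k\le nh+C\log(n+1),\qquad k\in\Z,\ n\ge1 .
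\]
Consequently, $K(X)\ge K_h$ for every sampling sequence with $D^-(X)\le1/h$.
\end{theorem}

\begin{theorem}\label{T3}
Let $0<h<\pi/\Om$, $\e>0$ and $N\ge1$. There is $\eta>0$ such that every sampling sequence with
\[
K(X)\le K_h+\eta,\qquad D^-(X)\le 1/h+\eta
\]
has $N$ consecutive gaps with $|d_j-h|<\e$.
\end{theorem}

Call $X$ \emph{uniformly recurrent} if, for every $\e>0$, every finite block of $\{d_j\}$ reappears with accuracy $\e$ in every sufficiently long block. This covers periodic and almost periodic sequences $\{d_j\}$, as well as repetitive quasicrystals.

\begin{corollary}\label{Cor}
Let $0<h<\pi/\Om$, and let $X$ be uniformly recurrent with $D^-(X)\le1/h$. Then $K(X)>K_h$ unless $X$ is a translate of $h\Z$.
\end{corollary}

\section{Some examples}\label{SE}
\begin{itemize}
\item If $\pi/(\Om h)$ is an integer greater than one, then the signal $\cos\Om(t-h/2)$ shows that $K_h=\sec(\Om h/2)$. At twice the Nyquist rate, for example, no choice of times and coefficients has amplification below $\sqrt2$.
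\item Move one point of $h\Z$, and try to restore equal heights by readjusting the other points, possibly all of them. Theorem \ref{T1} says that the only way is to return to an arithmetic progression.
\item Add to $h\Z$ any locally finite subset of a half-line. The lower density is still $1/h$, and the constant is still $K_h$ by Theorem \ref{T2}. Thus the conclusion of Theorem \ref{T3} cannot be extended to all gaps, and Corollary \ref{Cor} needs a recurrence assumption.
\end{itemize}

\section{Background: optimal formulae and Herglotz functions}\label{SB}
\subsection{Optimal formulae}
A finite real measure $a$ \emph{represents} $t$ if $f(t)=\int f\,da$ for all $f\in B$. The next two lemmas are in the spirit of \cite{Beu}.

\begin{lemma}\label{Ldual}
Let $K(E)<\infty$, and let $w\ge1$ be bounded and lower semicontinuous on $E$. Then
\[
\max\{f(t):\ f\in B,\ |f|\le w\text{ on }E\}=\min\Big\{\int w\,d|a|:\ \supp a\subset E,\ a\text{ represents }t\Big\}.
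\]
An extremal function $F$ and a minimal measure $a$ satisfy $F\,da=w\,d|a|$.
\end{lemma}

We write $E_\nu\to E$ if $\dist(\cdot,E_\nu)\to\dist(\cdot,E)$ locally uniformly.

\begin{lemma}\label{Lcont}
If $E_\nu\to E$ and $K(E_\nu)\le K$, then $\la_{E_\nu}\to\la_E$ locally uniformly.
\end{lemma}

\begin{lemma}\label{Lgap}
Let $K(E)\le K$, and let $G$ be a gap of length $d$ and height $\la$.
\begin{enumerate}
\item[(i)] The extremal function $F$ for $\la_E(t)$ is unique and is the same for all $t\in G$. The function $\la_E$ has a unique maximum point in $G$, called the \emph{peak}. If $a$ is minimal for $t\in G$, then a positive multiple of $\frac{x-t}{x-t'}\,a(dx)$ is minimal for $t'\in G$.
\item[(ii)] We have $\cosh(\Om d/2)\le\la\le1+\Om^2Kd^2/8$. The distance from the peak to $E$ is at least $(\la-1)/(\Om K)$.
\item[(iii)] For $\delta>0$ there is $c_1=c_1(\Om,K,\delta)>0$ with the following property. If two gaps of length at least $\delta$ share an endpoint, $f\in B$, and $|f|\le1$ on $E$, then $|f|\le(1-c_1)\la_E$ at one of their two peaks.
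\end{enumerate}
\end{lemma}

By (ii), a sequence of sets with bounded $K(E_\nu)$ has a convergent subsequence. By (i) and Lemma \ref{Lcont}, peaks and heights depend continuously on the set. The peaks of $h\Z$ are the midpoints, by symmetry. Hence $K_h$ is continuous in $h$. It tends to $1$ as $h\to0$. It tends to $\infty$ as $h\to\pi/\Om$, by Lemma \ref{Lcont}, because $\sin\Om t$ vanishes on $(\pi/\Om)\Z$. Thus every $K>1$ equals some $K_h$.

\subsection{Herglotz functions}
A Herglotz function $\Phi$ is an analytic map of the upper half-plane into itself. It has the exponential representation \cite{AD}
\begin{equation}\label{exp}
\log\Phi(\zeta)=b+\int_\R\Big(\frac1{\tau-\zeta}-\frac{\tau}{1+\tau^2}\Big)\xi(\tau)\,d\tau,
\end{equation}
where $b\in\R$ and $\xi=\pi^{-1}\arg\Phi\in[0,1]$ on $\R$.

\begin{lemma}\label{LH}
\begin{enumerate}
\item[(i)] The function $\log|\Phi|$ is $1$-Lipschitz in the hyperbolic metric. In particular, $|\Phi(x'+i)|\le(1+|x-x'|)^2|\Phi(x+i)|$.
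\item[(ii)] If $\xi=0$ on $(x-\delta,x)$ and $\xi=1$ on $(x,x+\delta)$, then
\[
c(\delta)|\Phi(x+i)|\le\lim_{y\to0}y|\Phi(x+iy)|\le|\Phi(x+i)|.
\]
\item[(iii)] Let $1\le y\le y'$ and $0<\alpha\le1/2$. Suppose that the means of $\xi$ over all subintervals of length $\ell_0$ of $[x-y'-\ell_0,x+y'+\ell_0]$ lie in $[\alpha,1-\alpha]$. Then, with $C=C(\alpha,\ell_0)$,
\[
|\Phi(x+iy)|\le C\im\Phi(x+iy),\qquad
\Big|\log\frac{|\Phi(x+iy')|}{|\Phi(x+iy)|}\Big|\le(1-2\alpha)\log\frac{y'}y+C .
\]
\end{enumerate}
\end{lemma}

\section{Proofs}\label{SP}
\subsection{Proofs of auxiliary results}
{\em Proof of Lemma \ref{Ldual}.} The maximum $M$ is attained by compactness. Apply the Hahn--Banach theorem to the functions of $B$ that vanish at infinity, viewed in $C_0(E)$ with the norm $\sup|f|/w$. Since $w$ is lower semicontinuous, this gives a measure with $\int w\,d|a|\le M$ that reproduces their values at $t$. Every $f\in B$ is the bounded pointwise limit of the functions $f((1-\e)x)\sinc(\e\Om x)$ of this class, so $a$ represents $t$. Finally, $M=\int F\,da\le\int w\,d|a|$ for every representing measure on $E$. $\Box$

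\medskip
{\em Proof of Lemma \ref{Lcont}.} A limit of extremal functions is admissible for $E$. A vague limit of minimal measures is supported on $E$ and represents $t$, by the approximation just used. This gives pointwise convergence. All the functions $\la_{E_\nu}$ are $\Om K$-Lipschitz. $\Box$

\medskip
{\em Proof of Lemma \ref{Lgap}.} If $p$ is the midpoint of $G$, then $\cos\big(\Om\sqrt{(x-p)^2-d^2/4}\big)$ belongs to $B$, is bounded by one outside $G$, and exceeds one in $G$. Its value at $p$ is $\cosh(\Om d/2)$.

Let $F$ and $a$ be optimal for $t\in G$. If $F(y)=0$ with $y\in G$, then $F(x)(x-t)/(x-y)$ belongs to $B$, vanishes at $t$, and has a positive integral against $a$. This is impossible. The function $F(x)(x-t)^2/((x-y)(x-\bar y))$ excludes non-real zeros in the same way. Since $F$ is bounded and not constant, Hadamard's factorization shows that $\log|F|$ is strictly concave between its zeros.

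For $t'\in G\setminus\{t\}$ and $f\in B$, integrate $(F(t')f(x)-f(t')F(x))(x-t)/(x-t')$ against $a$. We obtain
\[
f(t')\int\frac{x-t}{x-t'}\,d|a|=F(t')\int f(x)\frac{x-t}{x-t'}\,da .
\]
Thus $F=\la_E$ on $G$, and (i) follows. Since $F=1$ at both ends of $G$, Bernstein's inequality gives the rest of (ii).

If (iii) fails, translate the common endpoints to $0$ and pass to a limit. We get a function $f$ that is extremal, up to sign, at the peaks of two adjacent gaps. By (i) and continuity at $0$, one of $\pm f$ equals $\la_E$ on both gaps. It then has a positive local minimum at $0$, contrary to the strict concavity of its logarithm. $\Box$

\medskip
{\em Proof of Lemma \ref{LH}.} Part (i) follows from the Schwarz--Pick lemma, and it gives the upper bound in (ii). For $y<y'$, (\ref{exp}) gives
\[
\log\frac{|\Phi(x+iy)|}{|\Phi(x+iy')|}=\int_0^\infty(\xi(x+s)-\xi(x-s))k(s)\,ds,\qquad k(s)=\frac s{s^2+y^2}-\frac s{s^2+y'^2}.
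\]
Here $k\ge0$ and $\int_0^\infty k=\log(y'/y)$. Taking $y'=1$ and $y\to0$ proves (ii). For $y\ge1$, the variation of $k$ is at most $2$, and $\int_{y'}^\infty k\le1$. Splitting $[0,y']$ into intervals of length $\ell_0$ gives the second estimate in (iii). The first holds because $\arg\Phi$ is the Poisson integral of $\pi\xi$, and so stays away from $0$ and $\pi$. $\Box$

\subsection{Finite configurations}
Fix $K>1$ and put $D=2K/\Om$. A \emph{configuration} is a vector of nodes $z_0<\dots<z_n$. Its length is $\ell=z_n-z_0$. Let
\[
J=\R\setminus(z_0,z_n),\qquad J_D=\R\setminus(z_0-D,z_n+D),\qquad E(z)=J\cup\{z_0,\dots,z_n\}.
\]
The constant $K(E(z))$ is finite, locally uniformly in $z$. Otherwise a limit of normalized functions would be a nonzero entire function vanishing on a half-line. Let $d_j,t_j,\la_j,F_j$ be the length, peak, height and extremal function of the $j$th gap of $E(z)$, for $1\le j\le n$.

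We call $z$ \emph{regular} if $1+\delta\le\la_j\le K$ for all $j$. In statements about regular configurations, the positive constants $c,C$ and the constants in $\asymp$ depend only on $\Om,K,\delta$, and never on $n$. By Lemma \ref{Lgap}(ii), $d_j\asymp1$ and the peaks are at distance at least $c$ from the nodes.

We use two extremal problems for a gap $j$. In both, $f(t)$ is maximized over $t$ in this gap and $f\in B$ with $|f|\le w$.
\begin{itemize}
\item In the \emph{basic problem}, $w=1$ on $E(z)$. The value is $\la_j(z)$.
\item In the \emph{relaxed problem} with parameter $A\in[1,K]$, $w=1$ at the nodes, $w=A$ in the interior of $J$, and $w=K$ on all gaps except the $j$th. The value is $\mu_j(z,A)$.
\end{itemize}
Clearly $\cosh(\Om d_j/2)\le\mu_j(z,A)\le K\la_j(z)$ and $\mu_j(z,1)\le\la_j(z)$.

An \emph{optimal triple} $(t,F,a)$ consists of a maximizing pair and a minimal measure for $t$. We have $F'(t)=0$. Also $F'=0$ on the support of $a$ outside the nodes, since $|F|$ has a local maximum at such points. Put
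\[
b_k=a(\{z_k\})F'(z_k),\qquad S(\zeta)=\sum_{k=0}^n\frac{b_k}{z_k-\zeta}.
\]
Integrating $F'(x)$ and $F'(x)/(x-t)$ against $a$ gives
\begin{equation}\label{sumb}
\sum_kb_k=0,\qquad S(t)=F''(t).
\end{equation}
In particular, $S(\zeta)=O(\zeta^{-2})$ at infinity. For the basic problem we write $a_j$ and $S_j$. They may depend on the choice of a minimal measure, and all estimates below hold for every choice.

\begin{lemma}\label{Lder}
The functions $\la_j$ and $\mu_j$ are locally Lipschitz. Let $\e_\nu\downarrow0$, let $z^\nu,\tilde z^\nu\to z$, and let $(\tilde z^\nu-z^\nu)/\e_\nu\to v$.
\begin{enumerate}
\item[(i)] Let $A^\nu\ge\tilde A^\nu$ tend to $A$, with $(A^\nu-\tilde A^\nu)/\e_\nu\to\alpha$. If $(\mu_j(\tilde z^\nu,\tilde A^\nu)-\mu_j(z^\nu,A^\nu))/\e_\nu\to L$, then $L\ge-\sum b_kv_k-\alpha|a|(J)$ for some optimal triple at $(z,A)$.
\item[(ii)] If $(\la_j(\tilde z^\nu)-\la_j(z^\nu))/\e_\nu\to L$, then $L=-\sum b_kv_k$ for some optimal triple at $z$.
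\end{enumerate}
\end{lemma}

{\em Proof.} Let $(t^\nu,F^\nu)$ be optimal for $(z^\nu,A^\nu)$. The point $t^\nu$ stays away from the nodes. Let $a^\nu$ be minimal for $t^\nu$ in the problem with data $(\tilde z^\nu,\tilde A^\nu)$, whose rays we denote by $\tilde J^\nu$. Let $\phi_\nu$ be the piecewise linear map that sends $\tilde z_k^\nu$ to $z_k^\nu$ and is a translation on each ray. Expand $F^\nu(x)$ about $\phi_\nu(x)$ and integrate against $a^\nu$:
\[
\mu_j(z^\nu,A^\nu)\le\mu_j(\tilde z^\nu,\tilde A^\nu)+(A^\nu-\tilde A^\nu)|a^\nu|(\tilde J^\nu)+\int(F^\nu)'(x)(x-\phi_\nu(x))\,da^\nu+O(|\tilde z^\nu-z^\nu|^2).
\]
This estimate, together with monotonicity in $A$, gives the Lipschitz property and hence continuity.

Along a subsequence, $(t^\nu,F^\nu)$ tends to an optimal pair $(t,F)$, and $a^\nu\to a$ and $|a^\nu|\to\sigma$ vaguely. The measure $a$ represents $t$, and $\sigma\ge|a|$. By lower semicontinuity of $w$,
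\[
\mu_j(z,A)\le\int w\,d|a|\le\int w\,d\sigma\le\mu_j(z,A).
\]
Therefore $a$ is minimal, $\sigma=|a|$, and no mass escapes to infinity. The functions $(x-\phi_\nu(x))/\e_\nu$ converge uniformly to a bounded continuous function equal to $v_k$ at $z_k$. Since $J$ is closed, (i) follows.

For $\la_j$, the same argument gives $L\ge-\sum b_kv_k$ for one minimal measure. Exchanging $z^\nu$ and $\tilde z^\nu$ gives the opposite inequality for another. Here $t$ and $F$ are unique, so a convex combination of the two measures gives (ii). $\Box$

\medskip
The next identity is the source of the maximum principle.

\begin{lemma}\label{Lid}
Let $(t,F,a)$ be optimal for either problem, and let $\tau\ne t$ be real and not a node. Let $H\in B$ have the local maximum $H(\tau)=1$. Put $q_\tau(x)=\frac1{x-\tau}-\frac1{t-\tau}$. Then
\begin{equation}\label{key}
S(\tau)\ge\int_{x\ne\tau}\big(F-F(\tau)H\big)q_\tau^2\,da\ge\int_{x\ne\tau}\big(w-|F(\tau)H|\big)q_\tau^2\,d|a| .
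\end{equation}
The first inequality is an equality if $a(\{\tau\})=0$.
\end{lemma}

{\em Proof.} Let $\varphi=F'q_\tau-(F-F(\tau)H)q_\tau^2$. The poles at $\tau$ cancel because $H'(\tau)=0$. Thus $\varphi\in B$ and $\varphi(t)=0$, so $\int\varphi\,da=0$. By (\ref{sumb}), $\int_{x\ne\tau}F'q_\tau\,da=S(\tau)$. It remains to check that $a(\{\tau\})\varphi(\tau)\le0$. If $\tau$ is an atom, then $F'(\tau)=0$ and $\varphi(\tau)=\frac12(F''(\tau)+F(\tau)H''(\tau))$. Here $H''(\tau)\le0$ and $F(\tau)F''(\tau)\le0$, while $a(\{\tau\})$ has the sign of $F(\tau)$. $\Box$

\medskip
For a regular configuration, call the gap $m$ \emph{good for $j$} if $|F_j(t_m)|\le(1-c_1)\la_m$. By Lemma \ref{Lgap}(iii), one of any two adjacent gaps is good for $j$. The gap $j$ is not, so its neighbours are.

\begin{lemma}\label{Lpos}
\begin{enumerate}
\item[(i)] For every configuration, $S_j(t_m)\ge0$ if $m\ne j$, and $S_j>0$ on $J_D$.
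\item[(ii)] Let $z$ be regular. In the relaxed problem for gap $j$, $S\ge0$ on $J_D$, and $S(t_m)\ge0$ if $m\ne j$ and $\la_m=K$. In both problems,
\begin{equation}\label{ray}
\int_{J_D}S(\tau)\,d\tau\ge c_0|a|(J),\qquad c_0=c_0(\Om,K,\delta)>0 .
\end{equation}
\item[(iii)] Let $z$ be regular. If $m$ is good for $j$, then $S_j>0$ on $[t_m-c,t_m+c]$. Moreover, $S_j(t_m)\ge c$ for $|m-j|=1$, and $\sum_m|S_j(t_m)|\le C$.
\end{enumerate}
\end{lemma}

{\em Proof.} For $\tau=t_m$, use $H=F_m/\la_m$ in (\ref{key}). In both cases $|F(t_m)|\le\la_m$, so $|F(\tau)H|\le|F_m|\le w$.

For $\tau\in J_D$, use $H(x)=\sinc\Om(x-\tau)$. We have $|F(\tau)|\le A\le K$, with $A=1$ in the basic problem. Also $|H(x)|\le1/(2K)$ if $|x-\tau|\ge D$. Hence $w-|F(\tau)H|$ is positive for $x\ne\tau$, and is at least $1/2$ if $|x-\tau|\ge D$. The measure $a$ is not a single atom, since $\int da=1<\int d|a|$ in the basic problem. This proves (i) and the signs in (ii).

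For regular $z$, we have $F(t)\ge1+c$ and $\|F\|\le K^2$. Thus $|x-t|\ge c$ for $x\in E(z)$. Given $x\in J$, take $\tau$ farther out on the same ray, with $D\le|\tau-x|\le D+1$. Then $\tau\in J_D$ and
\[
|q_\tau(x)|=\frac{|x-t|}{|x-\tau||t-\tau|}\ge c .
\]
Integrating (\ref{key}) in $\tau$ gives (\ref{ray}).

If $m$ is good and $|\tau-t_m|\le c$, use $H=F_m(\cdot-\tau+t_m)/\la_m$. By Bernstein's inequality, $|F_j(\tau)H|\le1-c_1/2$ on $E(z)$ when $c$ is small. Hence $S_j(\tau)\ge\frac{c_1}2\int q_\tau^2\,d|a_j|>0$. For $|m-j|=1$, we have $|q_{t_m}|\ge c$ on $E(z)$. Finally, the equality in (\ref{key}) gives $S_j(t_m)\le2\int q_{t_m}^2d|a_j|$ for $m\ne j$. Since $\sum_{m\ne j}q_{t_m}^2\le C$ on $E(z)$ and $|S_j(t_j)|\le\Om^2K$, (iii) follows. $\Box$

\medskip
Thus pushing the nodes away from one peak lowers the other heights. We now normalize these pushes. Since nodes and peaks interlace,
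\[
P(\zeta)=\frac{\prod_{k=0}^n(\zeta-z_k)}{\prod_{m=1}^n(\zeta-t_m)}=\zeta+b+\sum_m\frac{p_m}{t_m-\zeta},\qquad p_m>0 .
\]
Define
\[
\Theta(\zeta)=P(\zeta)\int_{J_D}\frac{d\tau}{P(\tau)(\tau-\zeta)}
=\sum_m\frac{\rho_m}{t_m-\zeta}+\int_{J_D}\Big(\frac1{\tau-\zeta}-\frac1{P(\tau)}\Big)d\tau,
\]
where $\rho_m=p_m\int_{J_D}d\tau/(P(\tau)(\tau-t_m))>0$. The second form follows by expanding $(P(\tau)-P(\zeta))/(\tau-\zeta)$. So $\Theta$ is a Herglotz function with the measure
\[
\rho=\sum_m\rho_m\delta_{t_m}+\mathbf 1_{J_D}\,d\tau .
\]
It vanishes at the nodes, is positive on $(z_{m-1},t_m)$, and is negative on $(t_m,z_m)$. The equality $\Theta(z_0)=\Theta(z_n)$ reads
\begin{equation}\label{mass}
\sum_m\frac{\ell\,\rho_m}{(t_m-z_0)(z_n-t_m)}=2\log(1+\ell/D);\qquad\text{hence}\quad\sum_m\rho_m\le\frac\ell2\log(1+\ell/D).
\end{equation}
Partial fractions, $\Theta(z_k)=0$ and (\ref{sumb}) give, for either problem,
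\begin{equation}\label{null}
\int S\,d\rho=0,\qquad\int\frac{S(\tau)\,d\rho(\tau)}{\tau-\zeta}=\Theta(\zeta)S(\zeta).
\end{equation}

We regard $u\in\R^n$ as a function on $\supp\rho$, with $u(t_m)=u_m$ and $u=0$ on $J_D$. To it we associate the velocity
\begin{equation}\label{vel}
v_k=\sum_m\frac{u_m\rho_m}{z_k-t_m}.
\end{equation}
Then $-\sum b_kv_k=-\int uS\,d\rho$. For a bounded function $g$, put
\[
\cL_jg=\int gS_j\,d\rho=\int\big(g-g(t_j)\big)S_j\,d\rho .
\]
The measure $S_j\,d\rho$ is nonnegative away from $t_j$. By Lemma \ref{Lder}(ii), along a Lipschitz path with velocity (\ref{vel}) we have, at almost every time and for suitable minimal measures,
\begin{equation}\label{dla}
\dot\la_j=-\cL_ju .
\end{equation}

\begin{lemma}\label{Luniq}
Up to translation, there is exactly one configuration $z^*$ with $n$ gaps and all heights equal to $K$.
\end{lemma}

{\em Proof.} We show that $(d_j)\mapsto(\la_j)$ is a homeomorphism from $(0,\infty)^n$ onto $(1,\infty)^n$. It is continuous, and it is proper by Lemma \ref{Lgap}(ii).

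Suppose that it is not injective near some $z$. Normalize $z_0=0$. Lemma \ref{Lder}(ii) gives $v\ne0$ with $v_0=0$ and $\sum b_kv_k=0$ for an optimal triple of every gap. Up to an additive constant, $v$ has the form (\ref{vel}), because a nonzero function $b+\sum\beta_m/(x-t_m)$ has at most $n$ zeros. Thus $u\ne0$ and $\cL_ju=0$ for all $j$. At an index where $|u_j|$ is largest, $u-u_j$ has one sign and is nonzero on $J_D$. This contradicts Lemma \ref{Lpos}(i).

By invariance of domain, the map is a proper local homeomorphism. It is therefore a covering of a simply connected space, and so a homeomorphism. $\Box$

\subsection{A flow that equalizes the heights, and proof of Theorem \ref{T2}}
\begin{lemma}\label{Lflow}
Let $z(0)$ be a configuration, and let targets $\Lambda_j\ge\la_j(z(0))$ be given. There is a Lipschitz path $z(s)$, $0\le s\le T$, with velocity (\ref{vel}) for a measurable $u(s)\in[0,1]^n$, such that:
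\begin{enumerate}
\item[(i)] each $\la_j$ is nondecreasing, and $T$ is the first time at which $\la_j=\Lambda_j$ for all $j$;
\item[(ii)] $u_j=1$ at almost every time at which $\la_j<\Lambda_j$;
\item[(iii)] $0\le\dot\ell\le2\log(1+\ell/D)$.
\end{enumerate}
\end{lemma}

{\em Proof.} For small $\e>0$, let $u_j=\min(1,\max(0,(\Lambda_j-\la_j)/\e))$. Then (\ref{vel}) is a continuous vector field, and Peano's theorem applies. By (\ref{dla}), $\dot\la_j\le0$ when $u_j=0$, and $\dot\la_j\ge0$ when $u_j=1$. Hence
\[
\min(\la_j(z(0)),\Lambda_j-\e)\le\la_j\le\Lambda_j .
\]
The gap lengths stay in a compact subset of $(0,\infty)^n$, so solutions exist for all times.

Let $\e\to0$ along a sequence for which the paths converge locally uniformly and $u$ converges weakly$^*$. The limit satisfies (\ref{vel}), (ii) and $\la_j\le\Lambda_j$. By (ii) and (\ref{dla}), the heights are nondecreasing. Part (iii) follows from (\ref{mass}) and
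\[
\dot\ell=\sum_m\frac{\ell\,u_m\rho_m}{(t_m-z_0)(z_n-t_m)} .
\]
As long as some $\la_j<\Lambda_j$, this sum has a positive lower bound, by compactness. Since $\ell$ is bounded, $T<\infty$. $\Box$

\begin{lemma}\label{Ltime}
Let $X$ be a sampling sequence with all heights equal to $K$. Let $z(0)$ consist of $n+1$ consecutive points of $X$, and let $\Lambda_j=K$ for all $j$. Then all $z(s)$ are regular, with $\delta$ depending only on $\Om$ and $K$. Moreover, $T\le T_0=(K-1)/c_0$.
\end{lemma}

{\em Proof.} Since $E(z(0))\supset X$, the initial heights are at most $K$. By Lemma \ref{Lgap}(ii), the gap lengths of $X$ are bounded below, and so the initial heights are at least $1+\delta$. Monotonicity gives regularity.

Suppose that $T>T_0$. Then some $\la_j$ is less than $K$ on $[0,T_0]$, and $u_j=1$ there. Put $M(s)=\mu_j(z(s),K-c_0s)$. The extremal function of the corresponding gap of $X$ has norm $K$, so it is admissible for the relaxed problem at $s=0$. Thus $M(0)\ge K$.

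By Lemma \ref{Lder}(i) and (\ref{null}), at almost every time there is an optimal triple with
\[
\dot M\ge\int(1-u)S\,d\rho-c_0|a|(J).
\]
The measure $(1-u)\rho$ equals Lebesgue measure on $J_D$. Its other mass lies at peaks $t_m$ with $m\ne j$ and $\la_m=K$. Lemma \ref{Lpos}(ii) gives $\dot M\ge0$. Hence $\la_j(z(T_0))\ge M(T_0)\ge K$, a contradiction. $\Box$

\begin{proposition}\label{Plen}
If all heights of a configuration with $n$ gaps are at most $K_h$, then its length is at most $nh+C\log(n+1)$, where $C=C(\Om,h)$.
\end{proposition}

{\em Proof.} Take $K=K_h$. By Lemmas \ref{Luniq} and \ref{Lflow}, the configuration flows to a translate of $z^*$, and its length does not decrease. A block of $h\Z$ also flows to a translate of $z^*$. By Lemma \ref{Ltime}, this takes time at most $T_0$, during which $\dot\ell\le C\log(n+1)$. $\Box$

\medskip
{\em Proof of Theorem \ref{T2}.} Apply Proposition \ref{Plen} to blocks of $X$. This gives the inequality, and shows that $K(X)\le K_h$ implies $D^-(X)\ge1/h$. If $K(X)<K_h$, then $K(X)\le K_{h'}$ for some $h'<h$, by continuity. Hence $D^-(X)>1/h$. $\Box$

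\medskip
In particular, $K_h$ is strictly increasing in $h$.

\subsection{The central gaps move slowly}
Let $z$ be regular, let $n$ be large, and fix $l\in[n/3,2n/3]$. Put $I(y)=[t_l-y,t_l+y]$. Let $R=c_2n$, where $c_2=c_2(\Om,K,\delta)$ is so small that $I(5R)$ is covered by the closed gaps with indices in $[n/4,3n/4]$. Define
\[
\Phi_j(\zeta)=(\zeta-t_j)^2\Theta(\zeta)S_j(\zeta).
\]
We have $\frac{(\zeta-t)^2}{\tau-\zeta}=\frac{(\tau-t)^2}{\tau-\zeta}-(\tau-t)-(\zeta-t)$. Therefore (\ref{null}) gives
\begin{equation}\label{imphi}
\im\Phi_j(x+iy)=\int\frac{y\,(\tau-t_j)^2}{(\tau-x)^2+y^2}\,S_j(\tau)\,d\rho(\tau)>0 .
\end{equation}
Thus $\Phi_j$ is a Herglotz function.

If $m$ is good for $j$, then $\Phi_j$ has the sign of $\Theta$ within distance $c$ of $t_m$. Good gaps occur in every interval of a fixed length inside $[z_0,z_n]$. So Lemma \ref{LH}(iii) gives $\gamma=\gamma(\Om,K,\delta)\in(0,1)$ such that, for $\Phi=\Theta$ or $\Phi_j$, $x\in I(R)$ and $1\le y\le y'\le R$,
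\begin{equation}\label{sect}
|\Phi(x+iy)|\le C\im\Phi(x+iy),\qquad|\Phi(x+iy')|\le C(y'/y)^{1-\gamma}|\Phi(x+iy)| .
\end{equation}
Lemma \ref{LH}(i),(ii) gives
\begin{equation}\label{atoms}
\rho_m\asymp|\Theta(t_m+i)|,\qquad\rho_m\le C(1+|t_m-t_j|)^2\rho_j,
\end{equation}
and, when $m$ is good for $j$,
\begin{equation}\label{goodmass}
(t_m-t_j)^2S_j(t_m)\rho_m\asymp|\Phi_j(t_m+i)| .
\end{equation}
Taking $|m-j|=1$ and using Lemma \ref{Lpos}(iii), we get $|\Phi_j(t_j+i)|\asymp\rho_j$.

If also $|t_j-x|\le2y$, then (\ref{imphi}) and (\ref{sect}) give the tail estimate
\begin{equation}\label{tail}
\int_{|\tau-x|>4y'}S_j\,d\rho\le C\,\frac{\im\Phi_j(x+iy')}{y'}\le C\Big(\frac y{y'}\Big)^\gamma\frac{|\Phi_j(x+iy)|}y .
\end{equation}
Take $x=t_j$, $y=1$ and $y'=R$, and use (\ref{ray}). We obtain
\begin{equation}\label{far}
|a_j|(J)\le Cn^{-\gamma}\rho_j,\qquad t_j\in I(R).
\end{equation}

\begin{lemma}\label{Lspeed}
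There is $\beta=\beta(\Om,K,\delta)\in(0,\gamma)$ such that, for $u\in[0,1]^n$ and $1\le r\le R$, the velocity (\ref{vel}) satisfies
\[
|v_l-v_{l-1}|\le C\rho_l\,r^{-\beta}+Cr^6\max_{t_j\in I(r)}|\cL_ju| .
\]
\end{lemma}

{\em Proof.} Put $x=t_l$. Since $\Theta(z_l)=\Theta(z_{l-1})$,
\begin{equation}\label{gapspeed}
|v_l-v_{l-1}|=d_l\Big|\int\frac{(u-u_l)\,d\rho}{(z_l-\tau)(z_{l-1}-\tau)}\Big|\le C\int_{\tau\ne x}\frac{|u-u_l|}{(\tau-x)^2}\,d\rho .
\end{equation}
The points of $\supp\rho$ other than $x$ are at distance at least $c$ from $x$. By (\ref{sect}) and (\ref{atoms}),
\begin{equation}\label{rhotail}
\int_{|\tau-x|\ge y}\frac{d\rho}{(\tau-x)^2}\le C\rho_l\,y^{-\gamma},\qquad c\le y\le R .
\end{equation}
In particular, $|v_l-v_{l-1}|\le C\rho_l$. So we may assume that $r$ is large and that $|\cL_ju|\le\rho_lr^{-6}$ for $t_j\in I(r)$.

We prove the following by induction on $k$, as long as $4^{-k}r$ exceeds a large constant. There are nested intervals $U_0=[0,1]\supset U_1\supset\cdots$, of lengths $4^{-\beta k}$, such that $U_k$ contains the values of $u$ on $\supp\rho\cap I(4^{-k}r)$. It then follows that $|u(\tau)-u_l|\le C(|\tau-x|/r)^\beta$. The lemma follows from this, (\ref{gapspeed}) and (\ref{rhotail}), by summing over dyadic distances.

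Suppose that $U_0,\dots,U_k$ are constructed, and put $y=4^{-k-1}r$. Let $g$ be the image of $u$ under an affine map of $U_k$ onto $[0,1]$. Choose its orientation so that $g\ge1/2$ at no fewer than half of the peaks in $I(y)$. For $t_j\in I(2y)$, put $Q_j=|\Phi_j(x+iy)|/y$. By Lemma \ref{LH}(i) and (\ref{atoms}),
\[
c\rho_l\,y^{-4}\le c\rho_j\,y^{-2}\le Q_j\le C\rho_j .
\]
Since $4^{\beta k}\le r$, it follows that
\begin{equation}\label{rhs}
|\cL_jg|\le CQ_j/r .
\end{equation}
We have $g\ge0$ on $I(4y)$ and $g\ge1-4^{\beta p}$ on $I(4^{p+1}y)$ for $1\le p\le k$. Also $g\ge1-4^{\beta k}$ everywhere. By (\ref{tail}), the negative part of $g$ satisfies
\begin{equation}\label{neg}
\int g_-S_j\,d\rho\le CQ_j\sum_{p\ge1}(4^{\beta p}-1)4^{-\gamma p}=:\omega(\beta)Q_j,
\end{equation}
where $\omega(\beta)\to0$ as $\beta\to0$. We will choose small constants $\e_1$, $\vartheta$ and $\beta$, in this order, and take $r$ large.

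\emph{Step 1. If $t_j,t_m\in I(2y)$ are adjacent peaks and $g(t_m)\ge1/2$, then $g(t_j)\ge\e_1$.}
By (\ref{null}) and (\ref{sumb}), the mass of $S_j\,d\rho$ away from $t_j$ is $-\rho_jF_j''(t_j)\le C\rho_j$. If $g(t_j)<\e_1$, then Lemma \ref{Lpos}(iii) and (\ref{neg}) give
\[
\cL_jg\ge\tfrac12\rho_mS_j(t_m)-C\e_1\rho_j-\omega(\beta)Q_j\ge(c-C\e_1-C\omega(\beta))\rho_j .
\]
For small $\e_1$ and $\beta$, this contradicts (\ref{rhs}).

\emph{Step 2. If $t_j\in I(2y)$, then}
\begin{equation}\label{hit}
\sum_{m\in G}S_j(t_m)\rho_m\ge cQ_j,
\end{equation}
\emph{where $G$ is the set of indices $m$ that are good for $j$ and satisfy $t_m\in I(2y)$ and $g(t_m)\ge\e_1$.}
One of any two adjacent gaps is good, so Step 1 gives $\#G\ge cy$. By (\ref{sect}), Lemma \ref{LH}(i) and the Poisson formula for the positive harmonic function $\im(-1/\Phi_j)$,
\[
\sum_{m\in G}\frac1{|\Phi_j(t_m+i)|}\le C\int_{I(3y)}\im\frac{-1}{\Phi_j(\tau+i)}\,d\tau\le\frac{Cy}{|\Phi_j(x+i+iy)|}\le\frac C{Q_j}.
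\]
The Cauchy--Schwarz inequality gives $\sum_{m\in G}|\Phi_j(t_m+i)|\ge cy^2Q_j$. Now (\ref{hit}) follows from (\ref{goodmass}).

\emph{Step 3. We have $g\ge\vartheta/4$ at all peaks in $I(y)$.}
Suppose not. Let $\psi(\tau)=y^2/((\tau-x)^2+y^2)$, and let $t_j$ minimize $g-\vartheta\psi$ among the peaks in $I(4y)$. Since $\psi\ge1/2$ on $I(y)$, the minimum is less than $-\vartheta/4$. Hence $\psi(t_j)>1/4$ and $t_j\in I(2y)$. Put
\[
W=g-\vartheta\psi-(g-\vartheta\psi)(t_j).
\]
Then $W(t_j)=0$, $W\ge0$ at the peaks in $I(4y)$, and $W\ge g$ outside $I(4y)$. If $\vartheta\le\e_1/2$, then $W(t_m)\ge\e_1/2$ for $m\in G$. By (\ref{neg}) and (\ref{hit}), $\cL_jW\ge(c\e_1-\omega(\beta))Q_j$. By (\ref{null}),
\[
|\cL_j\psi|=y\,|\im(\Theta S_j)(x+iy)|\le Q_j .
\]
Thus $\cL_jg\ge(c\e_1-\omega(\beta)-\vartheta)Q_j$. For small $\vartheta$ and $\beta$, this contradicts (\ref{rhs}).

Finally, take $\beta$ so small that also $4^{-\beta}\ge1-\vartheta/4$. Then Step 3 provides $U_{k+1}$. $\Box$

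\subsection{Proof of Theorem \ref{T1}}
An arithmetic progression has equal heights by translation invariance. Conversely, let all heights of $X$ equal $K$, and choose $h$ with $K_h=K$. Take a block $z(0)$ of $n$ gaps of $X$, with $n$ large, and run the flow of Lemma \ref{Ltime}. It ends at a translate of $z^*$, whose gap lengths we denote by $d_l^*$.

\medskip
\emph{Step 1: the total motion of a central gap.}
Let $n/3\le l\le2n/3$. First let $j$ be such that $t_j\in I(R)$ at time $0$. Let $F$ and $t'$ be the extremal function and the peak of this gap in the infinite set $X$. By Lemma \ref{Lgap}(i), there is a minimal measure $a'$ for $t'$ on $E(z(0))$ with $|a'|\le C|a_j|$. Since $|F|\le1$ at the nodes and $|F|\le K$ on $J$,
\[
K=\int F\,da'\le\la_j(z(0))+(K-1)|a'|(J).
\]
By (\ref{far}) and (\ref{atoms}),
\begin{equation}\label{deficit}
K-\la_j(z(0))\le Cn^{-\gamma}(1+|j-l|)^2\rho_l(0).
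\end{equation}

Now apply Lemma \ref{Lspeed} along the flow, with $r=n^{\gamma/10}$. Only indices with $|j-l|\le Cr$ occur in it. By (\ref{dla}) and monotonicity, $\int_0^T|\cL_ju|\,ds=K-\la_j(z(0))$. Therefore
\begin{equation}\label{motion}
\begin{split}
|d_l(0)-d_l^*|&\le Cr^{-\beta}\int_0^T\rho_l(s)\,ds+Cr^9n^{-\gamma}\rho_l(0)\\
&\le Cn^{-\kappa}\Big(\rho_l(0)+\int_0^T\rho_l(s)\,ds\Big),\qquad\kappa=\beta\gamma/10 .
\end{split}
\end{equation}
The same estimate holds for the flow that starts from a block of $h\Z$, with the same numbers $d_l^*$.

\medskip
\emph{Step 2: most gaps have almost the right length.}
Sum (\ref{motion}) over $l$ for both flows, and use (\ref{mass}) and $T\le T_0$. For every sequence with all heights equal to $K$, and every block of $N$ consecutive gaps, we obtain
\begin{equation}\label{avg}
\sum_{j\text{ in the block}}|d_j-h|\le CN^{1-\kappa}\log(N+1).
\end{equation}

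By Lemma \ref{Lcont}, a peak is close to the midpoint of its gap whenever sufficiently many surrounding gaps have length sufficiently close to $h$. By (\ref{avg}), the proportion of the other gaps in a block tends to zero uniformly as $N\to\infty$. Thus for each $\e\in(0,1/4)$ there is $\ell_0$ with the following property. For every sequence with all heights equal to $K$, the set $\bigcup_m(t_m,x_m)$ occupies a fraction between $1/2-\e$ and $1/2+\e$ of every interval of length $\ell_0$.

\medskip
\emph{Step 3: a pointwise bound for $\rho_l$.}
We claim that, for large $n$ and all $s\in[0,T]$, the same property holds for $z(s)$ with $2\e$ in place of $\e$, on intervals covered by the closed gaps with indices in $[n/4,3n/4]$.

On these gaps, $\la_j(z(0))\to K$ uniformly as $n\to\infty$. This follows from Lemma \ref{Lcont}, because translates of $E(z(0))$ and of $X$ centred at such gaps have the same limits. Also $\la_j(z(0))\le\la_j(z(s))\le K$. If the claim failed, we could centre the sets $E(z(s))$ at the offending intervals and pass to a limit. The limit would be a sequence with all heights equal to $K$ that violates Step 2. This proves the claim.

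On $(z_0,z_n)$, the function $\xi$ of $\Theta$ is the indicator of $\bigcup_m(t_m,z_m)$. Apply Lemma \ref{LH}(iii) with $\alpha=1/2-2\e$, and then (\ref{sect}) and (\ref{mass}). For all $s$,
\[
\begin{split}
\rho_l(s)\le|\Theta(t_l+i)|&\le C_\e R^{4\e}\im\Theta(t_l+iR)\\
&\le C_\e R^{4\e}\Big(\pi+\frac1R\sum_m\rho_m\Big)\le C_\e n^{4\e}\log n .
\end{split}
\]

Take $\e=\kappa/8$ and insert this bound into (\ref{motion}), for $X$ and for $h\Z$. We get
\[
|d_l(0)-h|\le Cn^{-\kappa/2}\log n .
\]
Any given gap of $X$ is central in blocks with arbitrarily large $n$. Hence its length is $h$. $\Box$

\subsection{Proofs of Theorem \ref{T3} and Corollary \ref{Cor}}
{\em Proof of Theorem \ref{T3}.} Suppose that the statement fails. Then there are sequences $X^\nu$ with $K(X^\nu)\le K_h+1/\nu$ and $D^-(X^\nu)\le1/h+1/\nu$ that have no block of the required kind.

There are $M$ and $\eta_1\in(0,K_h-1)$ such that, for all large $\nu$, every block of $M$ gaps of $X^\nu$ contains a \emph{low} gap, meaning one of height at most $K_h-\eta_1$. Otherwise a subsequence of translates would converge to a sequence with all heights equal to $K_h$. By Theorem \ref{T1} and the strict monotonicity of $K_h$, this limit is a translate of $h\Z$, which contradicts the choice of $X^\nu$.

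Take a block of $n\ge M$ gaps of $X^\nu$. Apply Lemma \ref{Lflow} with targets $K_h-\eta_1$ for the low gaps and $K_h+1/\nu$ for the others. The length does not decrease. Let $e_j\le M$ be the distance from $j$ to the nearest low index of the block. Continue along a solution of
\[
\dot z_k=\sum_m\frac{\theta^{e_m}}{z_k-t_m},
\]
where $\theta\in(0,1)$ will be chosen below. The length again increases, and Lemma \ref{Lder}(ii) gives $\dot\la_j=-\sum_m\theta^{e_m}S_j(t_m)$.

Use Lemma \ref{Lpos} with $K=K_h+2$ and $\delta=(K_h-\eta_1-1)/2$. As long as the configuration is regular, $|\dot\la_j|\le C$. Hence there is $s_0>0$, independent of $n$, $\nu$ and $\theta$, such that the configuration stays regular up to time $s_0$ and the low heights stay below $K_h-\eta_1/2$.

If $j$ is not low, it has a neighbour $m$ with $e_m=e_j-1$. For a small fixed $\theta$,
\[
\dot\la_j\le C\theta^{e_j}-c\theta^{e_j-1}\le-c\theta^M/2 .
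\]
Consequently, for large $\nu$, all heights at time $s_0$ are at most $K_{h'}$, where $h'<h$ does not depend on $n$, $\nu$ or the block. By Proposition \ref{Plen}, the original block has length at most $nh'+C\log(n+1)$. Hence $D^-(X^\nu)\ge1/h'$, which is false for large $\nu$. $\Box$

\medskip
{\em Proof of Corollary \ref{Cor}.} If $K(X)\le K_h$, then Theorem \ref{T3} gives, for every $\e>0$, arbitrarily long blocks with $|d_j-h|<\e$. By uniform recurrence, any given gap length reappears with accuracy $\e$ in such a block. Therefore it equals $h$. $\Box$

\section*{Concluding remarks}
\begin{enumerate}
\item The proofs do not use the value of $K_h$, and we do not compute it for general $h$.
\item The equality of the heights enters in Lemma \ref{Ltime}: every gap that has reached its target attains the bound $K$ of the relaxed problem. We do not know whether a sampling sequence is determined, up to translation, by an arbitrary bounded sequence of heights.
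\item The logarithm in Theorem \ref{T2} comes from (\ref{mass}). We do not know whether it can be replaced by a constant.
\item Theorem \ref{T3} gives long, nearly uniform blocks, but does not estimate the proportion of the line that they cover. Its constant $\eta$ is obtained by compactness.
\end{enumerate}

\end{document}
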